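# Training without a backward solve up to the edge of chaos: SHINE and Jacobian-Free descent for wide Gaussian equilibrium models near initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Equilibrium models (DEQs) are often trained with a cheap substitute for the inverse Jacobian: the identity (Jacobian-Free method) or a quasi-Newton estimate from the forward pass (SHINE). Both work on layers that are far from contractive, which their theory does not explain. We prove that both drive the training loss to zero at a linear rate for wide, nonlinear, fully connected DEQs with Gaussian initialization. The result holds throughout the ordered phase, where the variance recursion has a stable limit and the mean-square gain $\chi$ of the layer is below one. The Lipschitz constant of the layer can be arbitrarily large there. We assume a fixed dataset without parallel inputs, the squared loss, a frozen scalar readout, exactly computed equilibria, and an output scale above a constant independent of the width. For SHINE, the estimate comes from a fixed number of safeguarded Broyden steps. We also identify the learned predictor. Finally, we show that the threshold is a computational one. If $\chi>1$ at every stationary variance, any solver that only multiplies by the weight matrix needs a number of products proportional to the width to find a bounded approximate equilibrium.

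## 1 Introduction

An implicit layer defines its output as the solution of an equation. In a DEQ (Bai et al., 2019) this is a fixed-point equation, and training is the bi-level problem
$$\min_\theta\ \mathcal L(z^\star)\quad\text{subject to}\quad g_\theta(z^\star)=z^\star-f_\theta(z^\star)=0. \tag{1}$$
Its gradient requires a linear solve with the Jacobian $J$ of $g_\theta$, which costs about as much as finding $z^\star$.

Two methods remove this solve. Fung et al. (2022) replace $J^{-1}$ by the identity, and obtain a descent direction under contraction and conditioning assumptions. Ramzi et al. (2022) reuse the inverse estimate of the forward solver. They prove that it gives the true gradient in the limit of many inner iterations, provided that the steps are uniformly linearly independent or that extra updates are made.

The experiments of Ramzi et al. raise a question that these theorems do not answer. Their layers are far from contractive, and their solver takes a few dozen steps in dimension up to $190{,}000$. Yet both methods train well, and they perform almost equally. The authors conjecture that mini-batches average out the errors. We ask when training without a backward solve converges, why it does, and what it learns.

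The global convergence results for nonlinear DEQs that we know of use the exact gradient and keep the layer contractive (Gao et al., 2022; Ling et al., 2023). Kawaguchi (2021) treats linear DEQs. Feng and Kolter (2023) compute the tangent kernel of the exact gradient, and Agarwala and Schoenholz (2022) study stability at initialization. Geng et al. (2021) give conditions under which truncated Neumann series yield descent directions, and Fang et al. (2025) analyze quasi-Newton hypergradients for strongly convex inner problems. Other works secure the forward pass by design or by certificates (Winston and Kolter, 2020; Sato and Iiduka, 2026; Borisevich, 2026). To our knowledge, no training guarantee covers Gaussian DEQs throughout the ordered phase, even with the exact gradient.

Several of our ideas have predecessors. The threshold $\chi=1$ is the edge of chaos of mean-field theory (Sompolinsky et al., 1988; Molgedey et al., 1992; Poole et al., 2016). Deducing convergence from a nearly constant kernel is standard (Jacot et al., 2018; Du et al., 2019; Chizat et al., 2019), and has been done for other surrogate gradients (Song et al., 2021; Bordelon and Pehlevan, 2023). Conditioning a Gaussian matrix on a long finite run, in order to study a neighborhood of its endpoint, follows Bolthausen (2014) and Celentano (2024). The new difficulty is to control infinitely many applications of one expansive matrix, uniformly over the weights that training can visit.

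Our contributions concern wide Gaussian DEQs, under the assumptions of Section 2.

- In the ordered phase, the forward iteration converges at a width-independent rate, for all inputs on a sphere and all weights in a ball of width-independent radius (Theorem 1).
- In a small such ball, the part of the gradient that a cheap backward pass discards is nearly orthogonal to its updates, for every pair of inputs (Theorem 2).
- At a large output scale, Jacobian-Free, fixed-budget SHINE, refined and exact gradient descent all reach zero squared loss at a linear rate (Theorem 3). Their stochastic versions approach the Bayes risk with batch size one, for bounded labels and inputs without antipodal pairs (Theorem 4).
- Beyond the edge, solvers that do not use the transposed weights need $\Omega(d)$ products in width $d$ to find a bounded approximate equilibrium (Theorem 5).

## 2 Training with an Approximate Jacobian Inverse

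### 2.1 The model and its backward passes

**Notation.** For $u,v\in\mathbb R^d$ we write $\langle u,v\rangle=u^\top v/d$, $|u|=\langle u,u\rangle^{1/2}$ and $|u|_4=(d^{-1}\sum_i u_i^4)^{1/4}$. For a diagonal matrix, $|D|$ and $|D|_4$ refer to its diagonal. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. An event holds *with high probability* (w.h.p.) if its probability tends to one as $d\to\infty$, with all other parameters fixed.

**The model.** Inputs lie on the sphere $\mathbb S$ of radius $\nu>0$ in a space of fixed dimension. The parameter is $\theta=[W\ \,U]$, and
$$f_\theta(z,x)=\phi(Wz+\sqrt d\,Ux),\qquad F_\theta(x)=\langle a,z^\star_\theta(x)\rangle .$$
Here $z^\star_\theta(x)$ is the limit, when it exists, of
$$z_0=0,\qquad h_t=Wz_t+\sqrt d\,Ux,\qquad z_{t+1}=\phi(h_t). \tag{2}$$
The entries of $W_0$, $U_0$ and $a$ are independent centered Gaussians with variances $\sigma^2/d$, $1/d$ and $1$, where $\sigma>0$. The readout $a$ is frozen, so all learning passes through the backward pass. We put $\mathcal B_\varepsilon=\{\theta:\|\theta-\theta_0\|_F\le\varepsilon\}$.

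**Assumption 1 (Activation).** The function $\phi$ is $1$-Lipschitz, not affine, and $C^1$ outside a finite set. On that set $\phi'$ is given arbitrary values in $[-1,1]$.

For $X\sim\mathcal N(0,q)$, define
$$V(q)=\nu^2+\sigma^2\,\mathbb E\phi(X)^2,\qquad \chi(q)=\sigma^2\,\mathbb E\phi'(X)^2 .$$

**Assumption 2 (Ordered phase).** The sequence $q_0=\nu^2$, $q_{t+1}=V(q_t)$ converges to some $q_\star$ with $|V'(q_\star)|<1$ and $\chi:=\chi(q_\star)<1$.

*Remark.* For tanh and ReLU this reduces to $\chi<1$ (Section 3.1). The usual contraction condition $\|W_0\|<1$ corresponds to $\sigma<1/2$.

**Backward passes.** At the equilibrium, let $\xi=(z^\star,\sqrt d\,x)$, $h^\star=\theta\xi$, $D=\operatorname{diag}\phi'(h^\star)$ and $J=I-DW$. The implicit gradient of $F_\theta(x)$ is $DJ^{-\top}a\,\xi^\top/d$. Given an estimate $H$ of $J^{-1}$, define
$$v^{(0)}=H^\top a,\qquad v^{(j+1)}=a+W^\top Dv^{(j)},\qquad p^{(m)}_\theta(x)=\frac1d\,Dv^{(m)}\xi^\top . \tag{3}$$
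For $m=0$, this is the Jacobian-Free direction if $H=I$, and the SHINE direction if $H$ is an inverse Broyden matrix. Positive $m$ gives refinements of both. We let $m=\infty$ denote the implicit gradient.

**Assumption 3 (Shared estimate).** Either $H=I$, or $H$ results from the safeguarded Broyden method of Appendix A, whose budget and safeguard do not depend on $d$. The equilibrium used in $F_\theta$ and in (3) is exact.

### 2.2 The forward pass without contraction

**Theorem 1 (Uniform convergence of the forward pass).** Under Assumptions 1 and 2, there are $\varepsilon>0$, $K<\infty$ and $r<1$, independent of $d$, such that the following holds w.h.p. For all $\theta\in\mathcal B_\varepsilon$ and $x\in\mathbb S$, the iteration (2) converges, and
$$|z_t-z^\star_\theta(x)|\le Kr^t,\qquad \|J^{-1}\|\le K .$$

*Proof outline.* Although one factor $WD$ may expand, a product of $k$ such factors contracts for some fixed $k$. We show that this survives arbitrary changes of the slopes in $D$ on a small fraction of the coordinates, even if the changes differ between factors. This controls the iteration on a neighborhood of width-independent size. The full proof is in Appendices B.2 and B.3. ∎

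### 2.3 Convergence of training

For $x,x'\in\mathbb S$, let $(X,X')$ be centered Gaussian with variances $q_\star$ and covariance $c$, where $c=c(x,x')$ solves
$$c=x^\top x'+\sigma^2\,\mathbb E\phi(X)\phi(X'). \tag{4}$$
The solution in $[-q_\star,q_\star]$ is unique (Lemma 1). Define
$$\Sigma=x^\top x'+\mathbb E\phi(X)\phi(X'),\qquad \dot\Sigma=\mathbb E\phi'(X)\phi'(X'),\qquad \Theta_m=\Sigma\,\dot\Sigma\sum_{j=0}^m(\sigma^2\dot\Sigma)^j .$$
Since $|\sigma^2\dot\Sigma|\le\chi$, this makes sense for $m=\infty$. The diagonal value $\kappa_m=\Theta_m(x,x)$ does not depend on $x$.

**Theorem 2 (The kernel of a cheap backward pass).** Under Assumptions 1–3, for every $\omega>0$ there is $\varepsilon>0$ such that the following holds w.h.p., for all $\theta,\theta'\in\mathcal B_\varepsilon$, all $x,x'\in\mathbb S$ and all $0\le m\le m'\le\infty$.

1. $\big|\langle p^{(m')}_\theta(x),p^{(m)}_\theta(x')\rangle_F-\Theta_m(x,x')\big|\le\omega$.
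2. $F_{\theta'}(x)-F_\theta(x)=\langle G,\theta'-\theta\rangle_F$ for a matrix $G=G_{\theta,\theta'}(x)$ that satisfies $\big|\langle G,p^{(m)}_\theta(x')\rangle_F-\Theta_m(x,x')\big|\le\omega$.

Moreover, $\sup_x|F_{\theta_0}(x)|\to0$ in probability.

*Proof outline.* Terms of different order in the Neumann series for $DJ^{-\top}a$ are asymptotically orthogonal, even for different inputs. The Broyden steps are nearly orthogonal to $a$, so $H^\top a$ is close to $a$. The stability estimate behind Theorem 1 makes the series uniformly summable. See Appendix B.4. ∎

The network predicts $\alpha F_\theta(x)$, where $\alpha>0$ is the output scale. The choice $\alpha=\sqrt d$ is the tangent-kernel scaling, and constant $\alpha$ is the mean-field scaling. For the loss $\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N(\alpha F_\theta(x_i)-y_i)^2$, we run
$$\theta_{t+1}=\theta_t-\frac{\eta}{\alpha N}\sum_{i=1}^N\big(\alpha F_{\theta_t}(x_i)-y_i\big)\,p^{(m)}_{\theta_t}(x_i). \tag{5}$$

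**Theorem 3 (Convergence to a global minimum).** Let Assumptions 1–3 hold. Fix inputs $\mathbf x=(x_1,\dots,x_N)$ in $\mathbb S$ with $x_i\ne\pm x_j$ for $i\neq j$, and labels $|y_i|\le1$. Then $\lambda=\lambda_{\min}(\Theta_0(\mathbf x,\mathbf x))/N$ is positive. Fix $0\le m\le\infty$ and $0<\eta\le1/\kappa_m$.

1. There is $\alpha_0$, independent of $d$, such that the following holds w.h.p. for all $\alpha\ge\alpha_0$. The iterates (5) stay in the ball of Theorem 1, converge to some $\theta_\infty$, and satisfy
$$\mathcal L(\theta_t)\le(1-\eta\lambda/2)^{2t}\,\mathcal L(\theta_0)\qquad\text{for all }t\ge0 .$$
2. For every $\omega>0$ and every sufficiently large fixed $\alpha$, w.h.p.
$$\sup_{x\in\mathbb S}\big|\alpha F_{\theta_\infty}(x)-\Theta_m(x,\mathbf x)\,\Theta_m(\mathbf x,\mathbf x)^{-1}y\big|\le\omega .$$

*Proof outline.* By Theorem 2, each step multiplies the residual by a matrix close to $I-\eta\,\Theta_m(\mathbf x,\mathbf x)/N$. The total motion is therefore $O(1/\alpha)+o(1)$. See Appendix B.5. ∎

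**Theorem 4 (Batch size one).** Let Assumptions 1–3 hold and fix $m$. Let $(x,y)$ be random, with $|y|\le1$ and $x$ in a compact set $\mathcal X\subset\mathbb S$ disjoint from $-\mathcal X$. Run (5) with one fresh sample per step. For every $\omega>0$ there are $\eta$, $S$ and $\alpha_0$, independent of $d$, such that for each fixed $\alpha\ge\alpha_0$, w.h.p. over the initialization,
$$\frac1S\sum_{t<S}\mathbb E\Big[\big(\alpha F_{\theta_t}(x)-\mathbb E[y\mid x]\big)^2\Big]\le\omega .$$
The expectation is over the training samples and an independent test input.

*Proof outline.* The predictions track stochastic gradient descent in the reproducing kernel Hilbert space of $\Theta_m$, which is dense in $C(\mathcal X)$. See Appendix B.6. ∎

*Remark.* The condition on $\mathcal X$ holds when the inputs have a constant nonzero coordinate, which amounts to a bias in the layer.

### 2.4 Beyond the edge of chaos

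Quasi-Newton methods can converge to unstable fixed points. One might therefore hope to use them when $\chi>1$, where equilibria still exist for bounded $\phi$ by Brouwer's theorem. The next result excludes this for any budget that is small compared with the width.

**Theorem 5 (A barrier for forward solvers).** Let Assumption 1 hold, and suppose that $\chi(q)>1$ at every fixed point $q$ of $V$. For every $Z>0$ there are $\tau,\delta>0$ such that the following holds for all large $d$ and every $x\in\mathbb S$. Consider any randomized algorithm that knows $U_0$, $a$ and $x$, and makes at most $\delta d$ adaptive queries $v\mapsto W_0v$. Its output $z$ satisfies
$$\mathbb P\big(|z|\le Z\ \text{ and }\ |z-f_{\theta_0}(z,x)|\le\tau\big)\le e^{-\delta d}.$$

*Proof outline.* Let $u_j$ be the part of the variance of the final preactivation that is revealed after query $j$. A small residual forces $u_j\lesssim u_{j+1}/\chi$ as long as these quantities are small. After the last query this variance is zero, so it was small from the start. This contradicts the variance equation. See Appendix B.7. ∎

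*Remark.* The theorem covers fixed-point iteration, Broyden's method, Anderson acceleration and Newton–GMRES. It does not cover solvers that use $W_0^\top$. For bounded $\phi$ the restriction on $|z|$ can be dropped, since a small residual implies such a bound. The proof uses Gaussian innovations, as do other lower bounds for iterative methods (Simchowitz et al., 2018; Celentano et al., 2020).

## 3 Results for Standard Activations

### 3.1 The range of the guarantees

**ReLU.** Here $V(q)=\nu^2+\sigma^2q/2$ and $\chi=\sigma^2/2$. Theorems 1–4 apply for all $\sigma<\sqrt2$. For $\sigma\ge\sqrt2$, $V$ has no fixed point, so Theorem 5 applies.

**Tanh.** The map $V$ is increasing and bounded, so $q_t$ converges. Since $0\le t\phi(t)\phi'(t)\le\phi(t)^2$, every fixed point satisfies
$$0\le V'(q)=\frac{\sigma^2}{q}\,\mathbb E[X\phi(X)\phi'(X)]\le1-\frac{\nu^2}{q}<1 .$$
The fixed point is therefore unique. Theorems 1–4 apply if $\chi<1$, and Theorem 5 applies if $\chi>1$. Only the critical case is left.

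**Arbitrarily expansive layers.** For tanh with $\nu=\sigma^2$, the identity $\int\operatorname{sech}^4=4/3$ gives $\chi\le4/(3\sqrt{2\pi})<0.54$ for every $\sigma$. All rows of $W_0$ have norm $\sigma+o(1)$, and by Lemma 4 some coordinates of $h^\star$ are arbitrarily close to zero. Hence $\|DW_0\|\ge\sigma-o(1)$. Training thus converges for layers whose Jacobian has arbitrarily large norm at the equilibrium itself.

### 3.2 What the cheap backward pass does

**An accurate gradient is not needed.** By Theorem 2, the cosine between $p^{(m)}_{\theta_0}(x)$ and the implicit gradient tends to $\sqrt{1-\chi^{m+1}}$. Near the edge, the Jacobian-Free direction is almost perpendicular to the gradient, and Theorem 3 still holds. The SHINE direction has the same kernel, which agrees with the small gap between the two methods reported by Ramzi et al. (2022).

**The mechanism is width.** For a residual vector $e\neq0$, the error of the full-batch direction with $m=0$ at initialization has limiting squared norm $e^\top(\Theta_\infty-\Theta_0)(\mathbf x,\mathbf x)\,e/N^2$. This is positive, by the Schur product theorem and Appendix B.5. Averaging over the whole dataset therefore leaves an error, while Theorem 4 needs no batches. In this model the error is harmless because it is orthogonal to the updates.

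**The exact gradient can be the worse choice.** For tanh, let $(\sigma,\nu)$ approach a point with $\chi=1$ from the ordered side. Then $\kappa_\infty=\kappa_0/(1-\chi)\to\infty$. For $x\ne\pm x'$, equation (4) gives $|c|\le q_\star-(\nu^2-|x^\top x'|)$. The Hermite expansion of $\phi'$ gives
$$\sigma^2|\dot\Sigma|\le\chi-(1-|c|/q_\star)\,\sigma^2\operatorname{Var}\phi'(X),$$
so $\Theta_\infty(x,x')$ stays bounded. The limiting predictor of the exact gradient in Theorem 3 thus tends to zero at every $x\notin\{\pm x_i\}$. The kernel $\Theta_0$ has no such singularity. A similar loss of generalization is known for very deep explicit networks (Xiao et al., 2020).

## 4 Conclusion and Discussion

For wide Gaussian DEQs, one threshold governs both passes. In the ordered phase the forward iteration converges quickly, and at a large output scale training needs no linear solve. Beyond the edge, solvers based on products with $W_0$ need a number of them proportional to the width.

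The results have limits. The required width and $\alpha_0$ are not explicit, and they depend on the data and on the distance to the edge. At fixed $\alpha$ the features move by at least $|y_i|/\alpha-o(1)$, which does not vanish with the width, but the analysis is perturbative in $1/\alpha$. We do not treat convolutions, normalization layers, inexact equilibria, or Broyden budgets that grow with $d$. It remains open whether products with $W_0^\top$, as in the Adjoint Broyden method, can cross the barrier of Theorem 5.

## A The Shared Estimate

Fix a budget $n_{\max}$ and a safeguard $\vartheta>0$. Start from $\hat z_0=0$ and $H_0=I$, and perform at most $n_{\max}$ steps of the following form.

1. Choose any $\beta_n\in[0,1]$. Put $s_n=-\beta_nH_ng_\theta(\hat z_n)$, $\hat z_{n+1}=\hat z_n+s_n$ and $\hat y_n=g_\theta(\hat z_{n+1})-g_\theta(\hat z_n)$.
2. Keep $H_{n+1}=H_n$, or reset $H_{n+1}=I$, or, provided that $|\langle s_n,H_n\hat y_n\rangle|\ge\vartheta$, put
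$$H_{n+1}=H_n+\frac{(s_n-H_n\hat y_n)\,s_n^\top H_n}{s_n^\top H_n\hat y_n}.$$

The last matrix is $H$. The choices may follow any measurable rule. This allows line searches, an initial phase of fixed-point steps, and the fallback strategy of Ramzi et al. (2022).

## B Proofs

In B.1–B.6 we use freely that $\|W_0\|\le3\sigma$, $\|U_0\|\le2$ and $|a|\le2$ w.h.p.

### B.1 Preliminaries

We rely on two published results.

**Fact A (State evolution; Yang, 2019).** Take finitely many independent $d\times d$ matrices with i.i.d. $\mathcal N(0,\sigma^2/d)$ entries. Independently, take initial vectors whose coordinates are i.i.d. copies of a centered Gaussian vector. Form finitely many further vectors. Each is either a fixed linear combination of earlier ones, or a product $A\psi$, where $A$ is one of the matrices and $\psi$ is a polynomially bounded Borel function applied coordinatewise to earlier vectors.

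Then the coordinate average of any polynomially bounded Borel function of these vectors converges almost surely to its expectation under a centered Gaussian family. In this family, $A\psi$ and $A\tilde\psi$ have covariance $\sigma^2\mathbb E[\psi\tilde\psi]$. Products with different matrices are uncorrelated with each other, and all products are uncorrelated with the initial vectors.

**Fact B (Strong freeness; Fan et al., 2021, following Male, 2012).** Let $Y_n$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$. Let $\mathbf A_n$ be a tuple of deterministic matrices of bounded norm. Let $s$ be a standard semicircular element, free from the $n\times n$ matrices in the reduced free product. For every fixed noncommutative polynomial $P$, almost surely
$$\|P(Y_n,\mathbf A_n)\|\le\|P(s,\mathbf A_n)\|+o(1).$$

Let $X_t=X_t(x)$ be the Gaussian limit of $h_t$ at $\theta_0$. Its variance is $q_t$. Put $\zeta_t=\|X_{t+1}-X_t\|_{L^2}$.

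**Lemma 1.** Equation (4) has a unique solution in $[-q_\star,q_\star]$, which is continuous in $(x,x')$. Moreover, $\mathbb EX_t(x)X_t(x')\to c(x,x')$ uniformly, and $\zeta_t\to0$.

*Proof.* Let $b_k$ be the normalized Hermite coefficients of $\phi(\sqrt{q_\star}\,\cdot)$. The last term of (4) is $\Psi(c)=\sigma^2\sum_kb_k^2(c/q_\star)^k$. Since $\sigma^2\sum_kkb_k^2/q_\star=\chi$, the map $\Psi$ is $\chi$-Lipschitz on $[-q_\star,q_\star]$. Also $|\Psi|\le q_\star-\nu^2$. So the right side of (4) is a contraction of this interval.

Rescaling $X_t$ to variance $q_\star$ changes it by $o(1)$ in $L^2$. The covariance of the rescaled pair $X_t(x),X_t(x')$ therefore satisfies $c_{t+1}=x^\top x'+\Psi(c_t)+o(1)$ uniformly, and converges to $c(x,x')$. The rescaled pair $X_{t+1}(x),X_t(x)$ satisfies the same recursion with $x^\top x'=\nu^2$, whose fixed point is $q_\star$. ∎

Since $\phi'$ is bounded and almost everywhere continuous, $\Sigma$ and $\dot\Sigma$ are continuous. They are also the uniform limits of the kernels $\Sigma_T,\dot\Sigma_T$ defined from $X_T(x),X_T(x')$.

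Call a diagonal matrix $\Delta$ *$\delta$-small* if $\|\Delta\|\le2$ and $|\Delta|\le\delta$. By Hölder's inequality,
$$|\Delta u|\le\sqrt{2\delta}\,|u|_4 . \tag{6}$$

**Lemma 2.** Let $\widetilde W$ have i.i.d. $\mathcal N(0,\sigma^2/d)$ entries. Let $D$ be deterministic and diagonal, with $\|D\|\le1$ and $\sigma|D|\le\rho_1$. Put $\widetilde M_j=(\widetilde WD)^j\widetilde W$. For fixed $j$, the following hold with probability tending to one, uniformly in $D$.

1. $\|\widetilde M_j\|\le2\sigma\rho_1^j+j\sigma^2\rho_1^{j-1}+o(1)$.
2. Given $\omega>0$, there is $\delta=\delta(j,\omega,\sigma)>0$ such that $\|\Delta\widetilde M_j\Delta'\|\le\omega$ for all $\delta$-small $\Delta,\Delta'$.

*Proof.* (1) We use an argument in the style of Haagerup (1979). Work in dimension $2d$, with block matrix units $E_{ik}$ and with $D$ in the upper left block. Then $\widetilde W$ can be realized as $\sqrt2\sigma E_{11}Y_{2d}E_{21}$.

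In the Fock representation, $s=\ell+\ell^*$, where $\ell^*A\ell=\frac{\operatorname{tr}A}{2d}I$ for every matrix $A$. The free counterpart of $\widetilde W$ is $L_++L_-$, where
$$L_+=\sqrt2\sigma E_{11}\ell E_{21},\qquad L_-=\sqrt2\sigma E_{11}\ell^*E_{21}.$$
The relation for $\ell$ gives
$$L_-DL_+=0,\qquad\|L_\pm\|\le\sigma,\qquad\|DL_+\|\le\rho_1,\qquad\|L_-D\|\le\rho_1 .$$
In the expansion of the product, only words with every $L_+$ to the left of every $L_-$ survive. The two pure words have norm at most $\sigma\rho_1^j$. The $j$ mixed words $L_+(DL_+)^{i-1}D(L_-D)^{j-i}L_-$ have norm at most $\sigma^2\rho_1^{j-1}$. Now apply Fact B. It holds for every sequence of matrices $D$, which gives uniformity.

(2) Fix Euclidean unit vectors $u,v$, and expand $\mathbb E(u^\top\widetilde M_jv)^2$ by Wick's formula. There are $2j+2$ Gaussian factors and $2j$ internal indices. A pairing identifies rows with rows and columns with columns, and splits the indices into two paths and some cycles. Each path ends in $u$ or $v$ and contributes at most $1$ in absolute value. Each cycle contains at least two internal indices and contributes at most $d$. Hence
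$$\mathbb E(u^\top\widetilde M_jv)^2\le(2j+1)!!\,\sigma^{2j+2}/d .$$

On $\{\|\widetilde W\|\le3\sigma\}$, the function $u^\top\widetilde M_jv$ is $(j+1)(3\sigma)^j$-Lipschitz in the Frobenius norm. Extend it to all matrices with the same constant. By the moment bound, the median of the extension tends to zero uniformly in $u,v,D$. By Gaussian concentration, the extension exceeds $\omega/16$ in absolute value with probability at most $2e^{-c_0d}$, where $c_0=c_0(j,\omega,\sigma)>0$.

Take a $1/4$-net of the unit sphere of each coordinate subspace of dimension $\lfloor\delta d\rfloor$. There are $\exp(O(\delta\log(1/\delta))d)$ pairs of net points. For small $\delta$, a union bound shows that w.h.p. every submatrix of $\widetilde M_j$ with at most $\delta d$ rows and columns has norm at most $\omega/8$.

A $\delta$-small matrix has at most $\delta d$ entries larger than $\sqrt\delta$ in absolute value. Separating these entries gives
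$$\|\Delta\widetilde M_j\Delta'\|\le\omega/2+4\sqrt\delta\,(3\sigma)^{j+1},$$
which is at most $\omega$ for small $\delta$. ∎

### B.2 Stability of products

Fix $x$ and $T$, and run (2) at $\theta_0$. In this subsection $D=\operatorname{diag}\phi'(h_T)$, and
$$\mathcal D_\delta=\{D'\text{ diagonal}:\ \|D'\|\le1,\ |D'-D|\le\delta\}.$$

**Lemma 3.** There are $\delta>0$, $K\ge1$, $r<1$ and $T_0$, depending only on $(\phi,\sigma,\nu)$, with the following property. For each fixed $x$ and $T\ge T_0$, w.h.p.,
$$\|WD_l\cdots WD_1\|\le Kr^l$$
for all $l$, all $D_1,\dots,D_l\in\mathcal D_\delta$ and all $W$ with $\|W-W_0\|\le\delta$.

*Proof.* Fix $\rho_1,\rho$ with $\max(\sqrt\chi,|V'(q_\star)|)<\rho_1<\rho<1$. Below, constants $C$ depend neither on $T$ nor on the exponents.

*Step 1: removing the dependence.* Let $P$ be the orthogonal projector onto the span of $z_1,\dots,z_T$. Let $W^\sharp$ be an independent copy of $W_0$, and put $\widetilde W=W_0(I-P)+W^\sharp P$.

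Each $z_t$ is determined by $h_0$ and the earlier products with $W_0$. By successive Gaussian conditioning, $\widetilde W$ has the law of $W_0$ and is independent of $h_0,\dots,h_T$. For $M_j=(W_0D)^jW_0$, telescoping gives
$$M_j=\widetilde M_j+\sum_{i=0}^jR_i\,(D\widetilde W)^{j-i},\qquad R_i=(W_0D)^i(W_0-W^\sharp)P. \tag{7}$$
By Fact A, $\sigma^2|D|^2\to\chi(q_T)$, which is below $\rho_1^2$ for large $T$. Lemma 2, applied conditionally on $D$, shows that w.h.p. $\|\widetilde M_j\|$ and $\|(D\widetilde W)^j\|$ are at most $C\rho^j$.

*Step 2: the finite-rank terms.* We claim that for fixed $i$ and large fixed $T$, w.h.p.,
$$|R_iu|\le|R_iu|_4\le C\rho^i|u|\qquad\text{for all }u. \tag{8}$$
Since $R_i=R_iP$, it suffices to treat $u=\sum_{t=1}^T c_tz_t$. First fix the coefficients. By Fact A, $R_iu$ has a limit $Y_i$ that is jointly Gaussian with the $X_t$. Put $s_i=\|Y_i\|_{L^2}$ and $\beta_i=|\mathbb EX_TY_i|$. The covariance rule gives
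$$s_{i+1}=\sigma\|\phi'(X_T)Y_i\|_{L^2},\qquad \mathbb EX_TY_{i+1}=\sigma^2\,\mathbb E[\phi(X_{T-1})\phi'(X_T)Y_i].$$
In the second identity, replace $\phi(X_{T-1})$ by $\phi(X_T)$, at a cost of at most $\sigma^2\zeta_{T-1}s_i$. Then split $Y_i$ into a multiple of $X_T$ and a centered Gaussian independent of $X_T$. Since $V'(q_T)=\sigma^2\mathbb E[X_T\phi(X_T)\phi'(X_T)]/q_T$, we obtain, entrywise,
$$\begin{pmatrix}s_{i+1}\\ \beta_{i+1}\end{pmatrix}\le\begin{pmatrix}\sqrt{\chi(q_T)}&\sigma/\sqrt{q_T}\\ \sigma^2\zeta_{T-1}&|V'(q_T)|\end{pmatrix}\begin{pmatrix}s_i\\ \beta_i\end{pmatrix}.$$
As $T\to\infty$, this matrix tends to a triangular matrix of spectral radius below $\rho$. For all large $T$ it therefore has norm at most $\rho$ in one fixed operator norm. Also $\beta_0\le\sqrt{q_T}\,s_0$ and $s_0=\sqrt2\sigma\lim|u|$. Thus
$$\lim|R_iu|_4=3^{1/4}s_i\le C\rho^i\lim|u| .$$

It remains to make this uniform in the coefficients. The quantities $|R_iu|_4^4$ and $|u|^2$ are forms in $(c_t)$ whose coefficients converge. So it suffices that the limit of $|u|^2$ be positive definite, that is, that $\phi(X_0),\dots,\phi(X_{T-1})$ be linearly independent.

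This follows by induction, starting from $\phi(X_0)\ne0$. If $\phi(X_0),\dots,\phi(X_{t-1})$ are linearly independent, then $(X_0,\dots,X_t)$ is nondegenerate by the covariance rule. As $\phi$ is not constant, $\phi(X_t)$ is then not a function of $X_0,\dots,X_{t-1}$. This proves (8).

*Step 3: two estimates.* From (7) and (8), for each fixed $j$, w.h.p.
$$\|M_j\|\le C(j+1)\rho^j. \tag{9}$$
By (6) and (8), $\|\Delta R_i\|\le C\sqrt\delta$ for every $\delta$-small $\Delta$. Combine this with (7) and Lemma 2(2). For all $j$ and $\omega>0$ there is $\delta>0$, *independent of $T$*, such that w.h.p.
$$\|\Delta M_j\Delta'\|\le\omega\qquad\text{for all $\delta$-small }\Delta,\Delta'. \tag{10}$$

*Step 4: expansion.* Write $D_i=D+\Delta_i$ and expand $W_0D_k\cdots W_0D_1W_0$. The term without any $\Delta_i$ is $M_k$. The $k$ terms with exactly one have the form $M_i\Delta M_{k-1-i}$. By (9), these terms together have norm at most $Ck^3\rho^k$. Fix $k$ so that this is at most $1/8$.

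Every other term contains a factor $\Delta M_j\Delta'$ with $j<k$, and its remaining factors are bounded in terms of $k$ and $\sigma$. By (10), these terms sum to at most $1/8$ in norm when $\delta$ is small. Replacing $W_0$ by $W$ changes the product by at most $(k+1)\delta(3\sigma+1)^k$, which is below $1/4$ for small $\delta$.

Every product of $k+1$ factors $WD_i$ therefore has norm at most $1/2$. Splitting a longer product into blocks proves the lemma. ∎

### B.3 Proof of Theorem 1

For $h,h'\in\mathbb R^d$, put $D(h,h')=\operatorname{diag}\int_0^1\phi'(h+s(h'-h))\,ds$. Then $\phi(h')-\phi(h)=D(h,h')(h'-h)$ and $D(h,h)=\operatorname{diag}\phi'(h)$. Bars denote quantities computed at $\theta_0$ with a reference input $\bar x$.

**Lemma 4.** Let $0<\delta'\le\delta$. For every sufficiently large $T$, every sufficiently small $\varepsilon$ (depending on $T$ but not on $\bar x$) and every fixed $\bar x$, the following holds w.h.p. If $\theta,\theta'\in\mathcal B_\varepsilon$ and $\|x-\bar x\|\le\varepsilon$, then (2) converges at rate $r$, and
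$$|h^\star_\theta(x)-\bar h_T|\le\delta',\qquad D\big(h^\star_\theta(x),h^\star_{\theta'}(x)\big)\in\bar{\mathcal D}_{\delta'} .$$

*Proof.* The variances $q_T$ lie in a compact subset of $(0,\infty)$. Choose a compact set $A\subset\mathbb R$ that avoids the exceptional points of $\phi$ and satisfies $\mathbb P(X_T\notin A)<\delta'^2/16$ for all $T$. Choose $s\in(0,1]$ such that $|\phi'(t')-\phi'(t)|\le\delta'/2$ whenever $t\in A$ and $|t'-t|\le s$. Put $R=s\delta'/4$, which does not depend on $T$.

W.h.p., at most a fraction $\delta'^2/16$ of the coordinates of $\bar h_T$ lie outside $A$. If $h,h'$ are within $R$ of $\bar h_T$, Markov's inequality then gives
$$|D(h,h')-\bar D|^2\le\frac{\delta'^2}4+4\Big(\frac{\delta'^2}{16}+\frac{2R^2}{s^2}\Big)=\delta'^2. \tag{11}$$

Take $T\ge T_0$ with $\zeta_T<R(1-r)/(4K)$. On $\mathcal B_1\times\mathbb S$, the vectors $h_T$ and $h_{T+1}$ are Lipschitz functions of $(\theta,x)$ for the norm $|\cdot|$, with a constant independent of $d$. For small $\varepsilon\le\delta$ we thus have, w.h.p.,
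$$|h_T-\bar h_T|\le R/2,\qquad|h_{T+1}-h_T|\le R(1-r)/(2K).$$

Now $h_{t+1}-h_t=WD(h_{t-1},h_t)(h_t-h_{t-1})$. If $h_T,\dots,h_t$ are within $R$ of $\bar h_T$, then (11) and Lemma 3 give $|h_{t+1}-h_t|\le r^{t-T}R(1-r)/2$. Summing these bounds shows that $h_{t+1}$ is also within $R$ of $\bar h_T$. By induction, the sequence stays in this ball and converges geometrically. The last claim follows from (11). ∎

Apply Lemma 4 with $\delta'=\delta$ to each point of a finite $\varepsilon$-net of $\mathbb S$. The first $T$ iterates are bounded, so enlarging $K$ gives the first estimate of Theorem 1. The second follows from Lemma 3 and $J^{-1}=I+D\sum_{l\ge0}(WD)^lW$. ∎

### B.4 Proof of Theorem 2

*Step 1: the shared estimate.* We show that for each fixed $\varepsilon\in(0,1]$, w.h.p.,
$$|H^\top a-a|\le C\varepsilon \tag{12}$$
for all $\theta\in\mathcal B_\varepsilon$, all $x$ and all choices in Appendix A.

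Put $w_j=f_\theta(\hat z_j,x)$. Induction on $n$ gives
$$\hat z_n=\sum_{j<n}c_{nj}w_j,\qquad H_n=I+\frac1d\sum_{i,j\le n}b^{(n)}_{ij}w_iw_j^\top .$$
Because of the safeguard, all coefficients and all $|w_j|$ are bounded independently of $d$.

Regard the array $c=(c_{nj})$ as a free parameter in a bounded box. Then $w_j$ is a Lipschitz function of $(\theta,x,c)$, with a constant independent of $d$. At $\theta_0$ and fixed $(x,c)$, it is independent of $a$, so $\langle a,w_j\rangle\to0$ in probability. A finite $\varepsilon$-net in $(x,c)$ gives $|\langle a,w_j\rangle|\le C\varepsilon$ uniformly. Since $H_n^\top a-a=\sum b^{(n)}_{ij}\langle a,w_i\rangle w_j$, this proves (12).

*Step 2: orthogonality at initialization.* Fix $T$ and two inputs $\bar x,\bar x'$, with slope matrices $\bar D,\bar D'$ at time $T$. Put $A_j=\bar D(W_0\bar D)^j$ and $u_j=A_j^\top a$, and define $A'_j,u'_j$ in the same way. We claim that, in probability,
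$$\langle u_i,u'_j\rangle\to\mathbf 1_{i=j}\,\dot\Sigma_T\,(\sigma^2\dot\Sigma_T)^j. \tag{13}$$

Given $\theta_0$, both $\langle A_i^\top a,A_j'^\top a\rangle$ and $\langle A_ia,A'_ja\rangle$ have mean $\operatorname{tr}(A_iA_j'^\top)/d$ and variance $O(1/d)$. So it suffices to treat the second, to which Fact A applies.

Let $\Omega_i$ and $\Omega'_j$ be the limits of $(W_0\bar D)^ia$ and $(W_0\bar D')^ja$. They are independent of the family $(X_t,X'_t)_{t\le T}$. Indeed, this holds for $\Omega_0$. If it holds for $\Omega_i$, then for $t\geq1$
$$\mathbb E\Omega_{i+1}X_t=\sigma^2\,\mathbb E[\phi'(X_T)\Omega_i\phi(X_{t-1})]=0 .$$
The same computation applies to the primed variables, and covariances with $X_0,X_0'$ vanish by Fact A. Joint Gaussianity gives independence of the two families.

Consequently $\mathbb E\Omega_{i+1}\Omega'_{j+1}=\sigma^2\dot\Sigma_T\,\mathbb E\Omega_i\Omega'_j$. The variable $\Omega_0=\Omega_0'$ has variance one and is uncorrelated with the later ones. Since $\langle A_ia,A'_ja\rangle\to\dot\Sigma_T\,\mathbb E\Omega_i\Omega'_j$, (13) follows.

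We also need that, w.h.p.,
$$|(W_0^\top\bar D)^ja|_4\le2(3\sigma)^j. \tag{14}$$
For a matrix $M$ independent of $a$, the function $|Ma|_4$ has conditional mean at most $3^{1/4}\|M\|$ and is $d^{-1/4}\|M\|$-Lipschitz in $a$. Gaussian concentration gives (14).

*Step 3: exact formulas.* Let $z,z'$ be the equilibria for $\theta,\theta'$ at the input $x$, and put $\widehat D=D(h^\star_\theta,h^\star_{\theta'})$. Subtracting the two fixed-point equations gives
$$(I-\widehat DW')(z'-z)=\widehat D(\theta'-\theta)\xi,$$
where $\xi$ is taken at $\theta$. The identity in part 2 therefore holds with
$$G=\frac1d\sum_{j\ge0}\widehat D(W'^\top\widehat D)^ja\;\xi^\top .$$
From (3),
$$Dv^{(m)}=\sum_{j=0}^mD(W^\top D)^ja+D(W^\top D)^m(H^\top a-a),$$
where the last term is absent for $m=\infty$. By Lemmas 3 and 4, the $j$-th vector in either sum has norm at most $2Kr^j$. By (12), the last term is $O(\varepsilon)$, uniformly in $m$.

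*Step 4: choice of the constants.* First choose $j_0$ so that the terms with $j>j_0$ change all inner products in the theorem by less than $\omega/4$. This choice involves only $K$, $r$ and the bound on $|z^\star|$.

Next use Lemma 4 on a finite $\varepsilon$-net, and let $\bar x$ be a net point within $\varepsilon$ of $x$. For $j\le j_0$, telescope the products, keeping the unperturbed factors next to $a$. By (6) and (14),
$$|\widehat D(W'^\top\widehat D)^ja-u_j|+|D(W^\top D)^ja-u_j|\le C_{j_0}(\sqrt{\delta'}+\varepsilon),$$
where $C_{j_0}$ does not depend on $T$. Also $|z^\star_\theta(x)-\phi(\bar h_T)|\le\delta'$. Finally, for $\xi,\xi'$ associated with $x,x'$,
$$\Big\langle\tfrac1du\xi^\top,\tfrac1du'\xi'^\top\Big\rangle_F=\langle u,u'\rangle\,\big(\langle z^\star_\theta(x),z^\star_\theta(x')\rangle+x^\top x'\big).$$
Choose $\delta'$ small, then $T$ large, then $\varepsilon$ small. Parts 1 and 2 follow from (13), Fact A, the uniform convergence of $\Sigma_T,\dot\Sigma_T$, and the continuity of their limits.

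The finitely many vectors $\phi(\bar h_T)$ are independent of $a$, so $\sup_x|F_{\theta_0}(x)|\le2\delta'+o(1)$. As $\delta'$ is arbitrary, the last claim follows. ∎

### B.5 Proof of Theorem 3

*Positivity.* The kernel $c(x,x')-x^\top x'=\sigma^2(\Sigma-x^\top x')$ is positive semidefinite, being a limit of Gram kernels. Moreover $\dot\Sigma=\sum_k\dot b_k^2(c/q_\star)^k$, where $\dot b_k$ are the normalized Hermite coefficients of $\phi'(\sqrt{q_\star}\,\cdot)$. The Schur product theorem gives, for every $k$,
$$\Theta_m\succeq\Theta_0\succeq\dot b_k^2\,q_\star^{-k}\,(x^\top x')^{k+1}. \tag{15}$$
Since $\phi'$ is bounded and not almost everywhere constant, infinitely many $\dot b_k$ are nonzero. For large $k$, the matrix with entries $(x_i^\top x_j)^{k+1}$ is strictly diagonally dominant. Hence $\lambda>0$.

*Part 1.* Apply Theorem 2 with an accuracy $\omega'\le\lambda/2$, and take its radius $\varepsilon$ no larger than that of Theorem 1. Then $\|p_\theta^{(m)}(x)\|_F\le C_1:=(\kappa_m+\lambda)^{1/2}$ on $\mathcal B_\varepsilon$.

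Let $e_t=(F_{\theta_t}(x_i)-y_i/\alpha)_i$ and $E_t=\|e_t\|/\sqrt N$. Put $\alpha_0=4C_1/(\lambda\varepsilon)$. Since $E_0\le1/\alpha+o(1)$, w.h.p. $2C_1E_0/\lambda\le\varepsilon$ for all $\alpha\ge\alpha_0$.

Suppose that $\theta_s\in\mathcal B_\varepsilon$ and $E_s\le(1-\eta\lambda/2)^sE_0$ for all $s\le t$. Then
$$\sum_{s\le t}\|\theta_{s+1}-\theta_s\|_F\le\eta C_1\sum_{s\le t}E_s\le2C_1E_0/\lambda\le\varepsilon,$$
so $\theta_{t+1}\in\mathcal B_\varepsilon$. Theorem 2(2) now gives $e_{t+1}=(I-\eta K_t/N)e_t$, where $K_t$ is entrywise within $\omega'$ of $\Theta_m(\mathbf x,\mathbf x)$. The eigenvalues of $\Theta_m(\mathbf x,\mathbf x)/N$ lie in $[\lambda,\kappa_m]$. Hence
$$E_{t+1}\le(1-\eta\lambda+\eta\omega')E_t\le(1-\eta\lambda/2)E_t .$$
This closes the induction. The steps are summable, so $\theta_t$ converges, and $\mathcal L(\theta_t)=\alpha^2E_t^2/2$.

*Part 2.* Put $\beta=-\frac{\eta\alpha}N\sum_te_t$. For fixed $\alpha$, w.h.p. $\alpha E_0\le2$ and $\alpha\sup|F_{\theta_0}|\le\omega'/\lambda$. The matrices $G$ are bounded, so $F_\theta$ is continuous in $\theta$. Summing Theorem 2(2) over all steps gives
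$$\sup_x|\alpha F_{\theta_\infty}(x)-\Theta_m(x,\mathbf x)\beta|\le5\omega'/\lambda .$$
At the training inputs $\alpha F_{\theta_\infty}=y$, so $\beta=\Theta_m(\mathbf x,\mathbf x)^{-1}y+O(\omega')$. Taking $\omega'$ small proves the claim. ∎

### B.6 Proof of Theorem 4

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta_m$. By (15), it contains all homogeneous polynomials of infinitely many degrees. On the sphere it therefore contains all even polynomials or all odd polynomials. A continuous function on $\mathcal X$ has both an even and an odd continuous extension to $\mathbb S$. So $\mathcal H$ is dense in $C(\mathcal X)$.

Using the same samples as the network, define
$$\psi_0=0,\qquad\psi_{t+1}=\psi_t-\eta\,(\psi_t(x_t)-y_t)\,\Theta_m(\cdot,x_t).$$
For any $\psi\in\mathcal H$, expanding the square gives
$$\|\psi_{t+1}-\psi\|_{\mathcal H}^2\le\|\psi_t-\psi\|_{\mathcal H}^2-\eta(1-\eta\kappa_m)(\psi_t(x_t)-y_t)^2+\eta(\psi(x_t)-y_t)^2 .$$
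With $\mathcal R(\psi)=\mathbb E(\psi(x)-y)^2$, summation yields
$$\frac{1-\eta\kappa_m}S\sum_{t<S}\mathbb E\mathcal R(\psi_t)\le\mathcal R(\psi)+\frac{\|\psi\|_{\mathcal H}^2}{\eta S}.$$
Choose $\psi$ close to $\mathbb E[y\mid x]$ in $L^2$, then $\eta$ small, then $S$ large. The average excess risk of the $\psi_t$ is then at most $\omega/2$. For $t\le S$, these functions are bounded by a deterministic constant.

Apply Theorem 2 with accuracy $\omega'$, and let $\epsilon_t=\sup_x|\alpha F_{\theta_t}(x)-\psi_t(x)|$. While $\epsilon_t\le1$, a step moves $\theta$ by at most $C/\alpha$. For large $\alpha$ the first $S$ steps therefore stay in $\mathcal B_\varepsilon$, and
$$\epsilon_{t+1}\le(1+\eta\kappa_m)\epsilon_t+C\eta\omega' .$$
For fixed $\alpha$, $\epsilon_0\to0$ in probability. Taking $\omega'$ small makes $\max_{t\le S}\epsilon_t$ as small as we wish, for all sample sequences at once. The average risks then differ by at most $\omega/2$. ∎

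### B.7 Proof of Theorem 5

*Step 1: innovations.* Condition on $a$ and on the random seed. Let the algorithm also query its output. Orthonormalize the queries, and pad them to obtain $e_1,\dots,e_n$ with $\langle e_i,e_j\rangle=\mathbf 1_{i=j}$ and $n=\lfloor\delta d\rfloor+1$.

Put $\gamma_0=\sqrt d\,U_0x/\nu$ and $\gamma_j=W_0e_j/\sigma$, and let $\mathcal F_j$ be generated by $U_0,\gamma_1,\dots,\gamma_j$. Then $e_{j+1}$ is $\mathcal F_j$-measurable, and $\gamma_{j+1}$ is a standard Gaussian vector independent of $\mathcal F_j$.

The output has the form $z=\sum_jc_je_j$, with $\|c\|=|z|$. For any $c\in\mathbb R^n$, define
$$h(c)=\nu\gamma_0+\sigma\sum_jc_j\gamma_j,\qquad q(c)=\nu^2+\sigma^2\|c\|^2,\qquad u_j(c)=\sigma^2\sum_{i>j}c_i^2 .$$
Thus $f_{\theta_0}(z,x)=\phi(h(c))$.

Let $b_k(q)$ be the normalized Hermite coefficients of $\phi(\sqrt q\,\cdot)$. For $0\le u\le q$, put
$$\Gamma_q(u)=\sigma^2\sum_kb_k(q)^2\big(1-(1-u/q)^k\big).$$
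This is $\sigma^2$ times the mean conditional variance of $\phi(X)$, $X\sim\mathcal N(0,q)$, when an independent Gaussian component of variance $u$ is hidden. It is jointly continuous and increasing in $u$. The ratio $\Gamma_q(u)/u$ increases to $\chi(q)$ as $u\downarrow0$.

*Step 2: uniform estimates.* Fix $\omega>0$. We claim that for small $\delta$ and large $d$, with probability at least $1-e^{-\delta d}$, the following hold for all $\|c\|\le Z$ and $0\le j<n$:
$$\Big|\,\sigma|\phi(h(c))|-\sqrt{V(q(c))-\nu^2}\,\Big|\le\omega, \tag{16}$$
$$\sigma\Big|\phi(h(c))-\sum_{i\le j+1}c_ie_i\Big|\ge\sqrt{\Gamma_{q(c)}(u_j(c))}-\omega. \tag{17}$$

First fix a deterministic $c$. For large $d$, a nonnegative $Cd^{-1/2}$-Lipschitz function of standard Gaussians lies within $\omega/4$ of its root mean square, except with probability $2e^{-c_0d}$. Here $c_0>0$ depends only on $C$ and $\omega$. Applied to $\sigma|\phi(h(c))|$, this gives (16) with error $\omega/4$.

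In (17), the subtracted vector is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the left side is a $Cd^{-1/2}$-Lipschitz function of the remaining $\gamma_i$. Its conditional mean square is at least
$$A^2=\frac{\sigma^2}d\sum_{l=1}^d\operatorname{Var}\big(\phi(h_l(c))\mid\mathcal F_j\big).$$
In turn, $A$ is a $Cd^{-1/2}$-Lipschitz function of $\gamma_0,\dots,\gamma_j$, and $\mathbb EA^2=\Gamma_{q(c)}(u_j(c))$. Two applications of concentration give (17) with error $\omega/2$. All these constants $C$ depend only on $\sigma,\nu,Z$.

The event $\|W_0\|\le3\sigma$ fails with exponentially small probability. On this event, the random norms in (16) and (17) are Lipschitz in $c$. The deterministic terms have a modulus of continuity independent of $n$. It therefore suffices to verify the estimates on a net of cardinality $e^{C_\omega n}$. For small $\delta$, a union bound over this net and over $j$ proves the claim. In particular, the estimates apply to the random coefficients of the output.

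*Step 3: backward induction.* Suppose that the output succeeds, and put $\omega_1=\sigma\tau+\omega$. Write $q=q(c)$ and $u_j=u_j(c)$. By (16), (17) and the triangle inequality,
$$\Big|\sqrt{q-\nu^2}-\sqrt{V(q)-\nu^2}\Big|\le\omega_1,\qquad\sqrt{\Gamma_q(u_j)}\le\sqrt{u_{j+1}}+\omega_1. \tag{18}$$

Let $Q$ be the compact set of fixed points of $V$ in $[\nu^2,\nu^2+\sigma^2Z^2]$. If $Q$ is empty, the first inequality is impossible for small $\omega_1$.

Otherwise, note that $\nu^2\notin Q$ and that $\chi(\cdot)>1$ on $Q$. By compactness and the properties of $\Gamma$, there are a neighborhood $Q'$ of $Q$ and constants $\Lambda>1$ and $u_\star>0$ such that, for all $q\in Q'$ and $0\le u\le q$,
$$q-\nu^2\ge u_\star,\qquad\Gamma_q(u)\ge\Lambda^2\min(u,u_\star).$$
Choose $\tau$ and $\omega$ so small that the first inequality in (18) forces $q\in Q'$, and that $s:=\omega_1/(\Lambda-1)<\sqrt{u_\star}$. These choices do not involve $\delta$ or $d$.

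We have $u_n=0$. If $\sqrt{u_{j+1}}\le s$, the second inequality in (18) gives
$$\Lambda\min(\sqrt{u_j},\sqrt{u_\star})\le s+\omega_1=\Lambda s,$$
so $\sqrt{u_j}\le s$. By induction, $u_0\le s^2<u_\star$. But $u_0=q-\nu^2\ge u_\star$, a contradiction. The algorithm can therefore succeed only on the exceptional event of Step 2. ∎
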